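# A Smoothed Analysis of Attribute-Efficient Learning for Decision Lists and Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Blum's problem of learning a decision list, or more generally a halfspace, that depends on $k$ out of $d$ Boolean attributes, in polynomial time and with $\mathrm{poly}(k,\log d)$ mistakes. We solve it for a perturbed adversary, who chooses each example adaptively before every bit is flipped with probability $\sigma$. Our online algorithm learns every $k$-sparse halfspace, whatever its weights, with $\tilde O((k^5+k^3\log d)/\sigma)$ mistakes over an infinite horizon. To our knowledge, earlier polynomial-time bounds in this model are exponential in $k$ or polynomial in $d$. With independent examples, $\tilde O(k^2\log d/(\sigma\varepsilon))$ samples suffice for error $\varepsilon$, and the method extends to polynomial threshold functions of any fixed degree. We do not resolve the unperturbed problem. We show that any polynomial improvement of our factor $1/\sigma$ would resolve its distribution-free PAC version.

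## 1 Introduction

In many classification tasks, examples have a very large number of attributes and the label depends on only a few. A learner is *attribute-efficient* if its number of mistakes or examples is polynomial in the size of the target and in the logarithm of the number $d$ of attributes. The standard example is Winnow (Littlestone, 1988), which learns a halfspace of total integer weight $w$ with $O(w^2\log d)$ mistakes.

We consider targets whose weights are large. A decision list on $k$ attributes can require weight $2^{\Omega(k)}$, and a halfspace can require weight $k^{\Omega(k)}$ (Håstad, 1994). Blum (1990) asked whether decision lists can be learned attribute-efficiently in polynomial time, and the question was raised again by Blum et al. (1995) and Valiant (1999). Klivans and Servedio (2006) obtained $2^{\tilde O(k^{1/3})}\log d$ mistakes in time $d^{\tilde O(k^{1/3})}$, and Servedio et al. (2012) refined this trade-off. Polynomial bounds are known with membership queries (Blum et al., 1995), and for independent examples from special distributions such as isotropic log-concave ones (Zhang, 2018).

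In this paper, we approach the problem through an idea of Liu et al. (2020). They study sparse linear bandits under the perturbed adversary of Kannan et al. (2018). Their observation is that a small independent perturbation keeps nearly sparse vectors out of the null space of an adversarial design, so that an $\ell_1$ program becomes reliable. We prove a counterpart for linear inequalities. We attach an $\ell_1$ feasibility problem to each attribute, and show that one of these problems is always feasible. If it belongs to an irrelevant attribute, the perturbation forces its solution to be an accurate classifier. Otherwise we have found a relevant attribute, which can happen only $k$ times.

The closest earlier work is by Long and Servedio (2006). They learn decision lists and halfspaces attribute-efficiently when the distribution of the relevant attributes has $L_2$ norm not much larger than the uniform one. Our assumption concerns the irrelevant attributes, so neither assumption implies the other. Our results differ in three ways. (1) They hold for every perturbed distribution, although the $L_2$ ratio of such a distribution can be exponential in $k$. (2) Our sample size for halfspaces is nearly linear in $1/\varepsilon$, whereas theirs is exponential in a power of $1/\varepsilon$. (3) We allow an adaptive adversary, with a mistake bound independent of the horizon.

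Other smoothed analyses do not give these bounds. Those of Blum and Dunagan (2002) and Block and Simchowitz (2022) use continuous perturbations and depend polynomially on $d$. Haghtalab et al. (2021) require a bounded density ratio, which is exponential in $d$ here. Kalai et al. (2009) require a product distribution.

## 2 Model and Methodology

An example is a vector $x\in\{\pm1\}^d$, to which we append the constant coordinate $x(0)=1$. Its label is $y=f(x)$. The target $f$ is fixed in advance and depends only on an unknown set $S\subseteq[d]$ with $|S|\le k$, where $2\le k<d$. Until Section 2.3,
$$f(x)=\operatorname{sign}\langle\theta^*,x\rangle ,$$
with $\langle\theta^*,x\rangle\ne0$ on the cube. This includes all decision lists on $S$. By Fact 1 in the appendix, we may take $\theta^*$ integral with $\|\theta^*\|_2^2\le W:=(k+1)^{k+2}$. The learner knows $k$ and $\sigma$. The notation $\tilde O$ hides factors polylogarithmic in its argument.

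**Definition 1 (Perturbed adversary).** In each round, the adversary chooses a point of $\{\pm1\}^d$ with full knowledge of the target and the history. Each bit is then flipped independently with probability $\sigma\in(0,1/2]$. The learner sees only the resulting $x$, predicts, and then receives $f(x)$.

We use only the following consequence, where $x(-j)$ denotes all coordinates other than $j$:
$$\Pr\big(x(j)=s\mid\text{history},\,x(-j)\big)\ge\sigma\qquad\text{for all } j\in[d]\setminus S,\ s\in\{\pm1\}.\tag{1}$$

Bit flips do not enlarge the margin of the target, since every point of the cube keeps positive probability. A large margin is available, however, on the examples where one heavy attribute votes against the label. Below, $F$ is the set of attributes selected so far, and $F_0=F\cup\{0\}$.

**Lemma 1.** Let $F\subseteq[d]$ with $|F|\le k$. There are $j\in[d]\setminus F$, $s\in\{\pm1\}$ and a vector $v$ with $\|v\|_2^2\le W$ such that
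$$v(j)=0,\qquad\sum_{i\in[d]\setminus F}|v(i)|\le k,\qquad y\langle v,x\rangle\ge1\ \text{ whenever } s\,x(j)\ne y.\tag{2}$$

All proofs are in the appendix. The coordinates in $F_0$ are exempt from the $\ell_1$ constraint, as in compressed sensing with partially known support (Vaswani and Lu, 2010).

Now suppose $j\notin S$ and a classifier ignores $x(j)$. By (1), each of its errors satisfies $s\,x(j)\ne y$ with conditional probability at least $\sigma$. So a classifier that does well on these examples does well on all examples. We use this first online and then for independent samples.

### 2.1 Online Case

We keep one expert for each pair $(j,s)$. The expert must handle exponentially large weights on $F_0$ and small weights elsewhere. It therefore couples a second-order update (Cesa-Bianchi et al., 2005; Hazan et al., 2007) with an exponentiated-gradient update (Kivinen and Warmuth, 1997) through a common step size.

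Let $\ell=\log(k\log d)$, let $C_0$ be a sufficiently large absolute constant, and set
$$\Lambda=C_0k^2\ell,\qquad H=\Lambda+1+\log(2d),\qquad M=\lceil(36k^2+129\Lambda)H\rceil,\qquad L=\Big\lceil\frac2\sigma\Big(M+\log\frac{2d(k+1)}\delta\Big)\Big\rceil .$$

Expert $(j,s)$ stores a vector $a\in\mathbb R^{F_0}$, a positive definite matrix $A$, and a distribution $\pi$ on the $2d$ signed basis vectors $\pm e_1,\dots,\pm e_d$. Let $b=k\,\mathbb E_{e\sim\pi}[e]$, and let $x'$ be $x$ with coordinate $j$ set to zero. The expert's score is
$$u=\langle a,x_{F_0}\rangle+\langle b,x'\rangle .$$
An *update* on $(x,y)$ sets $z=y\,x_{F_0}$ and
$$\eta=\min\Big\{\frac1{18k^2},\ \frac1{\sqrt{128H\,z^\top A^{-1}z}}\Big\},$$
and replaces the state by
$$A^+=A+\eta^2zz^\top,\qquad a^+=a+\eta(A^+)^{-1}z,\qquad\pi^+(e)\propto\pi(e)\exp(\eta ky\langle e,x'\rangle).\tag{3}$$

**Algorithm 1 (Online learner).** Start with $F=\emptyset$. At the start of each phase, create an expert for every $(j,s)\in([d]\setminus F)\times\{\pm1\}$, with weight $1$, $a=0$, $A=I/W$ and $\pi$ uniform. In each round:

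1. Predict the weighted majority of the votes $\operatorname{sign}(u)$, and receive $y$.
2. An expert *errs* if $yu\le0$. Halve the weight of each expert that errs.
3. Update each expert $(j,s)$ that errs and has $s\,x(j)\ne y$.
4. If some expert has erred $L$ times in this phase with at most $M$ updates, add the attribute of one such expert to $F$ and start a new phase.

If $|F|$ ever exceeds $k$, predict arbitrarily from then on.

**Lemma 2.** In any phase with $|F|\le k$, the expert $(j,s)$ given by Lemma 1 performs at most $M$ updates.

Lemma 2 holds for every sequence of examples. The perturbation enters only through the next statement.

**Lemma 3.** Under (1), with probability at least $1-\delta$, every attribute added to $F$ in the first $k+1$ phases belongs to $S$.

### 2.2 Batch Case

Next suppose that $m$ examples are drawn independently from a distribution satisfying (1). There is no need to decide which attributes are relevant, because any $k+1$ distinct attributes include an irrelevant one.

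**Algorithm 2 (Batch learner).** Start with $F=\emptyset$ and repeat the following $k+1$ times.

1. By linear programming, find $j\in[d]\setminus F$, $s$ and $v$ that satisfy (2) on the sample.
2. By Fact 2, replace the part of $v$ outside $F_0$ by $O(k^2\log m)$ rescaled terms, changing each sample score by at most $1/2$. Record the resulting halfspace.
3. Add $j$ to $F$.

Output the recorded halfspace with the smallest error on the whole sample.

### 2.3 Higher Degree Case

We keep independent examples and let $f=\operatorname{sign}p^*$. Here $p^*$ is a multilinear polynomial in $x_S$, of degree at most a fixed $r$, with no zero on the cube. This covers decision lists whose tests are conjunctions of $r$ literals. Writing $\chi_T=\prod_{i\in T}x(i)$, expand any polynomial of degree at most $r$ as
$$p=\sum_{T\subseteq[d]\setminus F,\ |T|\le r}c_T(x_F)\,\chi_T .$$

The coefficients now vary with $x_F$, possibly over an exponential range. We control them by outlier removal, following Blum et al. (1998) and Dunagan and Vempala (2004). Set
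$$K=(k+1)^r,\quad D=(kr+1)^r,\quad\beta=\lceil4D(D+1)\log(2mD)\rceil,\quad\tau=\frac1{2\beta},\quad\lambda=\frac{4K}\tau .$$
Also set $\alpha_r=(k\log m)^{C_r}\log(d/\delta)/m$, where $C_r$ is a sufficiently large constant depending on $r$.

**Lemma 4.** Let $|F|\le kr$, and let $U$ be a nonempty multiset of at most $m$ examples. In polynomial time one can find a set $Z$, defined by two polynomial inequalities of degree at most $2r$ in $x_F$, such that $V=U\cap Z$ has at least $|U|/2$ points and
$$\max_{x\in V}c(x_F)^2\le\frac\beta{|V|}\sum_{x\in V}c(x_F)^2$$
for every polynomial $c$ of degree at most $r$.

The hypothesis is a list of rules $(G,h)$, each meaning "on the region $G$, predict $h$".

**Algorithm 3 (Degree $r$ learner).** Start with $F=\emptyset$ and no rules. Let $R$ be the part of the cube not yet covered, and $U$ the sample points in $R$. While $U$ is nonempty:

1. Compute $Z$ and $V$ from Lemma 4. Write $\|c\|=\max_V|c|$.
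2. If a polynomial $c(x_F)$ of degree at most $r$ has $yc\ge1$ on $V$, add the rule $(R\cap Z,\operatorname{sign}c)$ and begin the next iteration.
3. Otherwise, search over nonempty $T^\circ\subseteq[d]\setminus F$ with $|T^\circ|\le r$, points $x^\circ\in V$ and signs $s$, for a solution $p$ of the linear program
$$yp\ge0\text{ on }V,\qquad c_{T^\circ}(x^\circ_F)=s,\qquad\|c_{T^\circ}\|\le1,\qquad\sum_{T\ne\emptyset}\lambda^{|T|-|T^\circ|}\|c_T\|\le K.\tag{4}$$
4. Let $\partial p=\sum_{T\supseteq T^\circ}c_T\chi_{T\setminus T^\circ}$. By Fact 2, sparsify the terms with $T\ne\emptyset$ to obtain $\tilde p$ with $|\tilde p-p|\le\tau/4$ and $|\partial\tilde p-\partial p|\le\tau/4$ on $V$.
5. Let $G=R\cap Z\cap\{|c_{T^\circ}|\ge\tau\}$, and let $h$ be the sign of the average of $\tilde p$ over the coordinates in $T^\circ$. If at most a fraction $3\alpha_r/\sigma^r$ of the whole sample lies in $G\cap\{h\ne y\}$, add the rule $(G,h)$. Otherwise *reject* it and add $T^\circ$ to $F$.

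Stop early at the $(k+1)$-st rejection. Predict arbitrarily on uncovered points.

**Lemma 5.** Step 3 always finds a solution, and each added rule covers at least $|U|/(4\beta)$ points of $U$. With probability at least $1-\delta$, all of the following hold:

- every rejection has $T^\circ\cap S\ne\emptyset$;
- every added rule has $\Pr(x\in G,\ h\ne y)\le7\alpha_r/\sigma^r$;
- the final uncovered region has probability at most $\alpha_r$.

## 3 Mistake and Sample Analysis

Lemmas 1–3 give the main result.

**Theorem 1.** Let $f$ be any halfspace on at most $k$ attributes, and let the examples satisfy (1). With probability at least $1-\delta$, the total number of mistakes of Algorithm 1 over all rounds is
$$O\Big(\frac{k^5\ell^2+k^3\ell\log d+k\log(1/\delta)}\sigma\Big),\qquad\ell=\log(k\log d).$$
Each round uses $O(d^2+dk^3)$ arithmetic operations, including exponentials and square roots.

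For independent examples, the dependence on $k$ improves and the degree can be raised.

**Theorem 2.** For the same targets and any distribution satisfying (1), Algorithm 2 with
$$m=\tilde O\Big(\frac{k^2\log d+\log(1/\delta)}{\sigma\varepsilon}\Big)$$
examples outputs a halfspace of error at most $\varepsilon$ with probability at least $1-\delta$. Its expected running time is polynomial in $m$ and $d$.

**Theorem 3.** Fix $r$. For any degree-$r$ polynomial threshold function on at most $k$ attributes and any distribution satisfying (1), Algorithm 3 with
$$m=\tilde O\big(k^{O_r(1)}\log(d/\delta)/(\sigma^r\varepsilon)\big)$$
examples has error at most $\varepsilon$ with probability at least $1-\delta$. Its expected running time is polynomial in $m$ and $d$.

Two comments describe the role of the perturbation. First, *only irrelevant attributes need it, and they need not be independent*. The coordinates in $S$ may be fully adversarial. Condition (1) also holds, with $\sigma=1/(1+e^{2w})$, for any Ising model in which the absolute values of the field and couplings at each site sum to at most $w$.

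Second, *the exponent of $1/\sigma$ in Theorems 1 and 2 is the boundary with the unperturbed problem*.

**Theorem 4.** Let $\mathcal C$ be the decision lists, or the halfspaces, on at most $k$ attributes. Suppose that for some fixed $c\in(0,1)$ and every $\sigma$, an algorithm PAC learns $\mathcal C$ under every distribution perturbed by independent flips of rate $\sigma$. Suppose it uses $q\,\sigma^{c-1}$ examples, where $q=\mathrm{poly}(k,\log d,1/\varepsilon,1/\delta)$, and time $\mathrm{poly}(d,q,1/\sigma)$. Then $\mathcal C$ is PAC learnable under all distributions, in polynomial time and with $\mathrm{poly}(k,\log d,1/\varepsilon,1/\delta)$ examples.

By the usual online-to-batch conversion, a mistake bound of this form has the same consequence.

## 4 Conclusion

Under a perturbed adversary, decision lists and all sparse halfspaces can be learned in polynomial time with $\mathrm{poly}(k,\log d)/\sigma$ mistakes. The perturbation ensures that solving an $\ell_1$ feasibility problem yields either a relevant attribute or a good classifier. Natural next questions are tolerance to label noise, a mistake bound for higher degrees, and the optimal power of $k$.

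## References

- M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.
- A. Block and M. Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. *NeurIPS*, 2022.
- A. Blum. Learning Boolean functions in an infinite attribute space. *STOC*, 1990.
- A. Blum and J. Dunagan. Smoothed analysis of the perceptron algorithm for linear programming. *SODA*, 2002.
- A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- A. Blum, L. Hellerstein and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *JCSS*, 1995.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- N. Cesa-Bianchi, A. Conconi and C. Gentile. A second-order perceptron algorithm. *SIAM J. Computing*, 2005.
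- J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Mathematics*, 1994.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- A. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
- A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *JMLR*, 2006.
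- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- Z. Liu, H. Wang, B. Waggoner, Y. Liu and L. Chen. A smoothed analysis of online Lasso for the sparse linear contextual bandit problem. arXiv:2007.08561, 2020.
- P. Long and R. Servedio. Attribute-efficient learning of decision lists and linear threshold functions under unconcentrated distributions. *NIPS*, 2006.
- S. Muroga, I. Toda and S. Takasu. Theory of majority decision elements. *J. Franklin Institute*, 1961.
- R. Servedio, L.-Y. Tan and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.
- L. Valiant. Projection learning. *Machine Learning*, 1999.
- N. Vaswani and W. Lu. Modified-CS: modifying compressive sensing for problems with partially known support. *IEEE Trans. Signal Processing*, 2010.
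- C. Zhang. Efficient active learning of sparse halfspaces. *COLT*, 2018.

## Appendix

**Fact 1 (Muroga et al., 1961).** A halfspace on $k$ Boolean attributes has integer weights and bias of magnitude at most $(k+1)^{(k+1)/2}$, with $f(x)\langle\theta^*,x\rangle\ge1$ on the cube.

This follows by applying Cramer's rule and Hadamard's inequality at a vertex of the polyhedron $\{\theta\in\mathbb R^{S\cup\{0\}}:f(x)\langle\theta,x\rangle\ge1\ \forall x\}$.

**Fact 2 (Maurey's sampling argument).** Let $g_i$ be functions on a set of $n$ points with $\sum_i\max|g_i|\le B$. In expected polynomial time one can find a linear combination of $\lceil2(B/\gamma)^2\log(4n)\rceil$ of them that is within $\gamma$ of $\sum_ig_i$ at every point.

Indeed, sample indices with probability proportional to $\max|g_i|$ and average the unbiased rescaled terms. Each lies in $[-B,B]$. Hoeffding's inequality and a union bound give success probability at least $1/2$, and success can be checked.

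**Fact 3 (Relative Vapnik–Chervonenkis bounds; Anthony and Shawe-Taylor, 1993; Boucheron et al., 2005).** Consider a class of events with growth function $\Pi$, and let $\widehat P$ be the empirical measure of $m$ independent draws from $P$. If $\alpha\ge4(\log\Pi(2m)+\log(8/\delta))/m$, then with probability at least $1-\delta$, every event $E$ in the class satisfies
$$P(E)\le2\widehat P(E)+\alpha,\qquad\widehat P(E)\le2P(E)+\alpha .$$

### Proof of Lemma 1

If $\theta^*$ vanishes on $[d]\setminus F$, take $v=\theta^*$ and any $(j,s)$ with $j\in[d]\setminus F$. Fact 1 gives the margin.

Otherwise let $j$ maximize $|\theta^*(j)|$ over $[d]\setminus F$. Put $s=\operatorname{sign}\theta^*(j)$ and $v=\theta^*/|\theta^*(j)|-se_j$. Then $v(j)=0$, and $\|v\|_2^2\le W$ because $|\theta^*(j)|\ge1$. On $[d]\setminus F$, the vector $v$ has at most $k$ nonzero entries, each of magnitude at most $1$. Finally, if $s\,x(j)\ne y$, then
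$$0<\frac{y\langle\theta^*,x\rangle}{|\theta^*(j)|}=y\langle v,x\rangle-1.\qquad\blacksquare$$

### Proof of Lemma 2

Suppose the expert performs $M+1$ updates, and consider only these. Since $\eta\le1$ and $z$ has entries $\pm1$, the diagonal entries of $A$ stay below $1/W+M+1$. By Hadamard's inequality, the total increase of $\log\det A$ is at most
$$(k+1)\log\big(1+W(M+1)\big)=O(k^2\ell+k\log C_0)\le\Lambda,\tag{5}$$
provided $C_0$ is large enough.

Split the vector $v$ of Lemma 1 into its part $a^*$ on $F_0$ and its remaining part $b^*$. Since $\|b^*\|_1\le k$, there is a distribution $\pi^*$ with $b^*=k\,\mathbb E_{\pi^*}[e]$. Define
$$\Psi=\tfrac12(a^*-a)^\top A(a^*-a)+\mathrm{KL}(\pi^*\|\pi)\ge0 .$$
Initially $\Psi\le\frac12+\log(2d)$. We claim that if $\Psi\le H$ before an update, then
$$\Psi^+\le\Psi-\frac\eta2+\frac12\log\frac{\det A^+}{\det A}.\tag{6}$$

Put $\rho_1=\langle a^*-a,z\rangle$, $\rho_2=y\langle b^*-b,x'\rangle$ and $\rho=\rho_1+\rho_2$. At an update, $yu\le0$ and $s\,x(j)\ne y$. Hence (2) gives $\rho=y\langle v,x\rangle-yu\ge1$.

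We have $|\rho_2|\le2k$. By Cauchy–Schwarz, $|\rho_1|\le\sqrt{2H\,z^\top A^{-1}z}$. The choice of $\eta$ therefore gives $\eta\rho\le\frac18+\frac19<\frac14$.

Expanding (3), the quadratic part of $\Psi$ changes by exactly
$$-\eta\rho_1+\tfrac12\eta^2\rho_1^2+\tfrac12\eta^2z^\top(A^+)^{-1}z ,$$
and
$$\eta^2z^\top(A^+)^{-1}z=1-\frac{\det A}{\det A^+}\le\log\frac{\det A^+}{\det A}.$$
By Hoeffding's lemma, the relative entropy changes by
$$-\eta y\langle b^*,x'\rangle+\log\mathbb E_{e\sim\pi}\exp(\eta ky\langle e,x'\rangle)\le-\eta\rho_2+\tfrac12\eta^2k^2 .$$
Since $\rho_1^2\le2\rho^2+8k^2$,
$$\tfrac12\eta^2(\rho_1^2+k^2)\le\eta^2\rho^2+\tfrac92\eta^2k^2\le\tfrac14\eta\rho+\tfrac14\eta\le\tfrac12\eta\rho .$$
Adding the two changes and using $\rho\ge1$ proves (6).

By (5), (6) and induction, after each update
$$\Psi+\tfrac12\sum\eta\le\tfrac12+\log(2d)+\tfrac12\Lambda\le H,$$
where the sum runs over the updates so far. Thus at most $36k^2H$ updates have $\eta=1/(18k^2)$.

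Every other update multiplies $\det A$ by $1+1/(128H)$, and so raises $\log\det A$ by at least $1/(129H)$. By (5), there are at most $129\Lambda H$ of these. The total is at most $M$, a contradiction. $\blacksquare$

### Proof of Lemma 3

Condition on the history at the start of a phase, and fix an expert $(j,s)$ with $j\notin S$. Let $n_t$ and $\kappa_t$ count its errors and its updates after $t$ rounds of the phase.

Neither its score nor the label depends on the current $x(j)$. So the history and $x(-j)$ determine both $y$ and whether the expert errs. If it errs, (1) shows that it updates with conditional probability at least $\sigma$. Since
$$1-\sigma(1-e^{-1})\le e^{-\sigma/2},$$
the process $\exp(\sigma n_t/2-\kappa_t)$, stopped at the end of the phase, is a nonnegative supermartingale starting at $1$. Ville's maximal inequality gives
$$\Pr(\exists t:\ n_t\ge L,\ \kappa_t\le M)\le e^{M-\sigma L/2}\le\frac\delta{2d(k+1)} .$$
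Take a union bound over at most $2d$ experts and $k+1$ phases. $\blacksquare$

### Proof of Lemma 4

Let $\psi(x)$ be the vector of monomials of degree at most $r$ in $x_F$. It has at most $D$ entries, each $\pm1$. For $U'\subseteq U$, put $\Gamma=\sum_{x\in U'}\psi\psi^\top$. This is an integer positive semidefinite matrix of trace at most $mD$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $\nu=(mD)^{-D}$.

Start with $U'=U$. While some point of $U'$ has $\psi^\top(\Gamma+\nu I)^{-1}\psi>\beta/(2|U|)$, delete it and recompute $\Gamma$. Each deletion multiplies $\det(I+\Gamma/\nu)$ by at most $e^{-\beta/(2|U|)}$. This determinant always lies between $1$ and $(2mD)^{D(D+1)}\le e^{\beta/4}$. Hence at most $|U|/2$ points are deleted.

For the final $\Gamma$, with pseudoinverse $\Gamma^\dagger$, define
$$Z=\big\{x:\ \psi^\top(I-\Gamma\Gamma^\dagger)\psi\le0,\ \ \psi^\top\Gamma^\dagger\psi\le\beta/|U|\big\}.$$
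The first condition says that $\psi$ lies in the range of $\Gamma$. Since $\Gamma^\dagger\preceq2(\Gamma+\nu I)^{-1}$, we have $U'\subseteq V$. For $x\in Z$, Cauchy–Schwarz gives
$$c(x_F)^2\le(\psi^\top\Gamma^\dagger\psi)\sum_{U'}c^2\le\frac\beta{|V|}\sum_Vc^2.\qquad\blacksquare$$

### Proof of Lemma 5

*Feasibility.* Let $c_T^*$ be the coefficients of $p^*$. If Step 2 fails, then $\|c^*_T\|>0$ for some $T\ne\emptyset$, since otherwise a multiple of $c^*_\emptyset$ would pass that step. Let $T^\circ\ne\emptyset$ maximize $\lambda^{|T|}\|c_T^*\|$. At most $K$ coefficients are nonzero, so $p^*/\|c^*_{T^\circ}\|$ satisfies (4) for suitable $x^\circ$ and $s$.

*Coverage.* A rule from Step 2 covers at least half of $U$. In Step 5 we have $\|c_{T^\circ}\|=1$, so Lemma 4 shows that $c_{T^\circ}^2$ has average at least $1/\beta$ on $V$. The fraction of $V$ on which $|c_{T^\circ}|\ge\tau$ is therefore at least $1/\beta-\tau^2\ge1/(2\beta)$. This proves the coverage claim. It also bounds the number of rules by $J=1+\lceil4\beta\log m\rceil$.

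*Uniform convergence.* By (4), $\sum_{T\ne\emptyset}\|c_T\|\le K\lambda^r$. Step 4 applies Fact 2 on two copies of $V$. The term $T$ takes the values of $c_T\chi_T$ on one copy and those of $\partial(c_T\chi_T)$ on the other, and both are bounded by $\|c_T\|$. Thus $\tilde p$ involves at most
$$Q=kr+O\big(r(K\lambda^r/\tau)^2\log m\big)=(k\log m)^{O_r(1)}$$
attributes.

Consider all events given by Boolean formulas of size $O(J)$ whose atoms are the label and polynomial inequalities of degree at most $2r$, each in at most $Q$ attributes. This fixed class contains every event used below. By Sauer's lemma, one inequality produces at most $d^Q(2m+1)^{(Q+1)^{2r}}$ patterns on $2m$ points. Hence $\log\Pi(2m)\le(k\log m)^{O_r(1)}\log d$, and Fact 3 applies with $\alpha=\alpha_r$. Assume its conclusion from now on.

*Rejections.* By (4), $\sum_{T\supsetneq T^\circ}\|c_T\|\le K/\lambda=\tau/4$. So $|\partial p|\ge3\tau/4$ at every sample point of $G$. By Step 4, no sample point belongs to
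$$\mathcal B=G\cap\big\{y\tilde p<-\tau/4\ \text{ or }\ |\partial\tilde p|<\tau/2\big\},$$
and therefore $P(\mathcal B)\le\alpha_r$.

Suppose $T^\circ\cap S=\emptyset$. For $x\in G$, let $C_x$ be the subcube obtained by varying the coordinates in $T^\circ$. The label is constant on $C_x$. Also $C_x\subseteq G$, because $F$ only grows and so every region constructed so far depends only on $x_F$.

If $C_x$ avoids $\mathcal B$, then $g=y\tilde p+\tau/4$ is nonnegative on $C_x$. Taking uniform averages over $C_x$,
$$y\,\mathrm{avg}(\tilde p)+\frac\tau4=\mathrm{avg}(g)\ge|\mathrm{avg}(g\chi_{T^\circ})|=|\partial\tilde p(x)|\ge\frac\tau2 .$$
Hence $h(x)=y$.

By (1), averaging and the chain rule, each point of $C_x$ has conditional probability at least $\sigma^r$ given the coordinates outside $T^\circ$. It follows that
$$P(G\cap\{h\ne y\})\le P(x\in G,\ C_x\cap\mathcal B\ne\emptyset)\le P(\mathcal B)/\sigma^r\le\alpha_r/\sigma^r .$$
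By Fact 3, the empirical frequency of $G\cap\{h\ne y\}$ is at most $3\alpha_r/\sigma^r$, so the rule is added.

*Conclusion.* Every rejection thus adds a new element of $S$ to $F$. There are at most $k$ rejections, so the algorithm ends with $U$ empty. The two remaining bounds follow from $P\le2\widehat P+\alpha_r$. $\blacksquare$

### Proof of Theorem 1

On the event of Lemma 3, at most $k$ phases end, because each adds a new element of $S$. So there are at most $k+1$ phases, and $|F|\le k$ throughout.

In each phase, the expert of Lemma 1 makes at most $M$ updates, by Lemma 2. The phase therefore ends no later than that expert's $L$-th error, and its weight stays at least $2^{-L}$.

As in Littlestone and Warmuth (1994), each mistake of the algorithm multiplies the total weight by at most $3/4$. The initial total is at most $2d$. Hence a phase, finite or infinite, contains at most $3(L+\log_2(2d))$ mistakes. Multiply by $k+1$ and substitute $M=O(k^4\ell^2+k^2\ell\log d)$.

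Each of the at most $2d$ experts uses $O(d+k^3)$ operations per round. $\blacksquare$

### Proof of Theorem 2

Lemma 1 shows that every iteration finds a solution. The recorded halfspace $h$ involves $O(k^2\log m)$ attributes and ignores $x(j)$. It is correct on all sample points with $s\,x(j)\ne y$.

Apply Fact 3 to the events $\{h\ne y\}$ and $\{h\ne y,\ s\,x(j)\ne y\}$, over all halfspaces of this sparsity and all $(j,s)$. By Sauer's lemma we may take
$$\alpha=O\Big(\frac{k^2\log m\,\log(dm)+\log(1/\delta)}m\Big).$$

One of the $k+1$ selected attributes lies outside $S$. In that iteration, the event $\{h\ne y\}$ and the label depend only on $x(-j)$. So (1) gives
$$\sigma P(h\ne y)\le P(h\ne y,\ s\,x(j)\ne y)\le\alpha .$$
This halfspace has sample error at most $3\alpha/\sigma$. The output has no larger sample error, so its true error is at most $7\alpha/\sigma$. The stated $m$ makes this at most $\varepsilon$. The algorithm solves at most $2d(k+1)$ linear programs of polynomial size. $\blacksquare$

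### Proof of Theorem 3

By Lemma 5 and the bound $J$ on the number of rules, the error is at most
$$\frac{7J\alpha_r}{\sigma^r}+\alpha_r=\frac{(k\log m)^{O_r(1)}\log(d/\delta)}{\sigma^rm},$$
which is at most $\varepsilon$ for the stated $m$. There are at most $J+k+1$ iterations. Each solves $O(md^r)$ linear programs of size polynomial in $m$ and $d^r$. $\blacksquare$

### Proof of Theorem 4

Given an arbitrary distribution $P$, set
$$\sigma=\min\big\{1/2,\ \varepsilon/k,\ (\delta/(kq))^{1/c}\big\}.$$
Draw $m=q\sigma^{c-1}$ examples from $P$. Flip their bits independently at rate $\sigma$, keep the original labels, and run the assumed algorithm.

The probability that any flip touches $S$ is at most $mk\sigma=qk\sigma^c\le\delta$. Outside that event, the input coincides with a correctly labelled sample from the perturbed distribution. So with probability at least $1-2\delta$, the output $h$ has error at most $\varepsilon$ on that distribution.

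Draw one more flip pattern $\xi$, and output the classifier $x\mapsto h(x\odot\xi)$, where $\odot$ is the coordinatewise product. Its error under $P$, averaged over $\xi$, is at most $\varepsilon+k\sigma\le2\varepsilon$. By Markov's inequality, its error is at most $2\varepsilon/\delta$ with overall probability at least $1-3\delta$.

Both $m$ and $1/\sigma$ are polynomial in $k$, $\log d$, $1/\varepsilon$ and $1/\delta$. Rescaling $\varepsilon$ and $\delta$ completes the proof. $\blacksquare$
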